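# A Short Convergence Proof for Parameterized Differential Dynamic Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Parameterized Differential Dynamic Programming (PDDP) optimizes a control sequence together with time-invariant parameters. Oshin et al. state that its cost, controls, and parameters converge to a stationary point from any initialization. This paper gives a short proof based on one identity: the forward pass is a change of variables, and the backward pass computes the Taylor expansion of the cost in the new variables. The problem data are assumed to be $C^2$, and the iterates are assumed to stay in a compact set on which the Hessian blocks inverted by the algorithm are positive definite. With the full, unregularized second-order backward pass, the whole sequence converges to a strict local minimizer. If the second derivatives of the dynamics are dropped, the cost converges and every cluster point is stationary. A smooth counterexample shows that the iterates themselves can then fail to converge, so the original statement needs this correction. Two further examples show that neither continuity of the second derivatives nor uniformity of the positive definiteness can be omitted.

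## I. Introduction

Differential Dynamic Programming (DDP) is a standard method for nonlinear trajectory optimization [2]. It alternates between a backward pass, which builds a feedback law, and a forward pass, which applies that law to the nonlinear system. Because of the feedback, the line search follows a curve in control space, and the vectors that drive the update differ from the gradient of the cost. A convergence proof has to account for both effects.

Global convergence of DDP with a line search goes back to Yakowitz and Rutherford [3] and was extended to Lie groups in [4]. Local quadratic convergence is treated in [5, 6], and the differences between the DDP and Newton steps are examined in [5, 7]. Roulet et al. [8] obtain convergence rates for a regularized variant by comparing its step with a linear-quadratic one. Recently, Xu and Shames [9] analyzed a constrained version, with separate lemmas for stationarity, bounded gains, descent, and a uniform remainder along the search curve.

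Time-invariant parameters were incorporated into DDP in [10], and Oshin et al. [1] formulated the general algorithm PDDP. Their Theorem 1 asserts that the cost, controls, and parameters converge to a stationary point. Its proof rests on three lemmas and three propositions, including an adjoint formula for the gradient and a long induction comparing the adjoint with the value gradient. Two inferences in it need further justification. The Newton decrements are taken to vanish without a lower bound on the step size, and the iterates are taken to converge because their increments vanish.

The present proof treats the feedforward terms as coordinates on the space of all controls and parameters. One expansion in these coordinates yields descent, stationarity, and isolation of the limit. No adjoint formula, Lipschitz constant, uniform remainder estimate, or outside convergence theorem is needed.

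The ingredients have classical sources. Composing the cost with a feedback rollout is the idea behind Hauser's projection operator method [11] and its discrete-time development [12]. Completing the square and telescoping is the verification argument of linear-quadratic control; see also [2, 13]. Expansions along the single search curve appear in [1, Prop. 3] and [9, Lemma 5]. The two limiting arguments follow the patterns of Polak [14] and of the capture theorem in [15], and both are written out in full.

This paper makes three contributions:

1. It shows that the backward pass computes the gradient of the cost in feedback coordinates, and also the exact Hessian when all second-order terms are kept.
2. Under the smoothness, compactness, and definiteness assumptions above, it deduces that every cluster point is stationary and that the full second-order method converges to a strict local minimizer.
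3. It gives a counterexample for each point at which this result is narrower than the wording of [1].

Section II describes the algorithm and states the theorem, Section III states the counterexamples, and Section IV concludes. The entire convergence proof is contained in Appendices A and B.

## II. Parameterized Differential Dynamic Programming

### A. Problem Formulation

Fix an initial state $x_1$ and collect the parameters and controls in $z=(\theta,u_1,\dots,u_T)\in\mathbb R^n$. The objective is

$$
\mathcal J(z)=\sum_{t=1}^T\mathcal L(x_t,u_t;\theta)+\phi(x_{T+1};\theta),\qquad x_{t+1}=F(x_t,u_t;\theta). \tag{1}
$$

**Assumption 1.** The functions $F$, $\mathcal L$, and $\phi$ are twice continuously differentiable.

Write $y_t=(x_t,\theta)$ and $f(y,u)=(F(x,u;\theta),\theta)$, so that $y_{t+1}=f(y_t,u_t)$. A bar marks a quantity on the trajectory of a nominal point $\bar z$, and $\delta$ marks the deviation from it. For example, $\delta\mathcal L_t=\mathcal L(x_t,u_t;\theta)-\mathcal L(\bar x_t,\bar u_t;\bar\theta)$. Superscripts denote derivatives at the nominal point.

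### B. Algorithm Derivation

The algorithm is that of [1], written in terms of polynomials instead of their coefficients.

**Backward pass.** Let $V_{T+1}(\delta y_{T+1})$ be the second-order Taylor polynomial of $\delta\phi$. For $t=T,\dots,1$, let $Q_t(\delta y_t,\delta u_t)$ be the second-order Taylor polynomial at zero of

$$
\delta\mathcal L_t+V_{t+1}(\delta y_{t+1}),\qquad \delta y_{t+1}=f(\bar y_t+\delta y_t,\bar u_t+\delta u_t)-\bar y_{t+1}, \tag{2}
$$

and set

$$
G_t=-(Q_t^{uu})^{-1}Q_t^{uy},\qquad V_t(\delta y)=Q_t(\delta y,G_t\delta y). \tag{3}
$$

These polynomials have no constant term. The matrix $G_t=[K_t\;\;M_t]$ holds the two feedback gains of [1], and the derivatives of $V_t$ are those in [1, Eq. (16)].

This defines the *full variant*, whose $Q$ derivatives are listed in [1, App. A]. The *iLQR variant*, which is the one implemented in [1, Eq. (8)], replaces $f$ in (2) by its linearization. That replacement affects only the quadratic terms of the Taylor polynomial. Along the true dynamics, therefore,

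$$
\delta\mathcal L_t+V_{t+1}(\delta y_{t+1})=Q_t(\delta y_t,\delta u_t)+o\big(\|(\delta y_t,\delta u_t)\|^p\big), \tag{4}
$$

where $p=2$ for the full variant and $p=1$ for the iLQR variant.

Collect the output of the pass as

$$
g=(V_1^\theta,Q_1^u,\dots,Q_T^u),\qquad H=\operatorname{diag}(V_1^{\theta\theta},Q_1^{uu},\dots,Q_T^{uu}).
$$

Call $\bar z$ *regular* if the pass is defined there and $H$ is positive definite. At a regular point, put

$$
d=-H^{-1}g,\qquad D=g^\top H^{-1}g .
$$

In the notation of [1], $d=(m,k_1,\dots,k_T)$ lists the feedforward gains and $D=\psi+\sum_t\lambda_t$.

**Forward pass.** For any $v=(v_0,\dots,v_T)\in\mathbb R^n$, let $\Phi_{\bar z}(v)$ be the point $z$ obtained by simulating (1) from $x_1$ with

$$
\delta\theta=v_0,\qquad \delta u_t=v_t+G_t\,\delta y_t . \tag{5}
$$

Fix $\kappa,\rho\in(0,1)$. PDDP moves from $\bar z$ to $\Phi_{\bar z}(\epsilon d)$, where $\epsilon$ is the first of $1,\rho,\rho^2,\dots$ to pass the test [1, Eq. (24)]

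$$
\mathcal J(\Phi_{\bar z}(\epsilon d))\le\mathcal J(\bar z)-\kappa\epsilon D. \tag{6}
$$

The iterates are denoted by $z^{(i)}$ and the accepted step sizes by $\epsilon_i$.

Both passes consist of finitely many continuous operations. Hence $g$, $d$, $D$, and $(\bar z,v)\mapsto\Phi_{\bar z}(v)$ are continuous as $\bar z$ ranges over the regular points.

### C. Convergence Analysis

The analysis in [1] assumes a compact space of controls and parameters (App. H) and positive definite $Q_t^{uu}$ and $V_1^{\theta\theta}$ (Sec. II-D). These hypotheses are used here in the following form.

**Assumption 2.** The iterates stay in a compact set $Z$ of regular points.

For example, this holds for every initialization if all points are regular and $\mathcal J$ has bounded sublevel sets.

One lemma carries the analysis.

**Lemma 1.** *Under Assumption 1, let $\bar z$ be regular. Then $\Phi_{\bar z}$ is a $C^2$ diffeomorphism of $\mathbb R^n$ with $\Phi_{\bar z}(0)=\bar z$, and*

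$$
\mathcal J(\Phi_{\bar z}(v))=\mathcal J(\bar z)+g^\top v+\tfrac12v^\top Hv+o(\|v\|^p)\qquad\text{as } v\to0. \tag{7}
$$

*Proof:* See Appendix A.

*Remark 1.* For the full variant, $\epsilon d$ is thus exactly a damped Newton step for $\mathcal J\circ\Phi_{\bar z}$, even far from a solution. Taking $v=\epsilon d$ recovers the predicted reduction $\epsilon(1-\epsilon/2)D$ of [1]. Because (7) holds in every direction $v$, it also identifies stationary points and minimizers.

The convergence theorem follows by applying the lemma at a cluster point.

**Theorem 1.** *Let Assumption 1 hold, and run PDDP from any initialization for which Assumption 2 holds.*

*(a) In either variant, every line search terminates and the costs decrease to a limit $\mathcal J^*$. Every cluster point of the iterates is stationary with cost $\mathcal J^*$, and $\nabla\mathcal J(z^{(i)})\to0$.*

*(b) In the full variant, the whole sequence of controls and parameters converges to a stationary point, and that point is a strict local minimizer of $\mathcal J$.*

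*(c) In the iLQR variant, the whole sequence converges if one of its cluster points is an isolated stationary point.*

*Proof:* See Appendix B.

### D. Algorithm Design

Algorithm 1 of [1] allows regularization with weights $\mu,\nu\ge0$. It adds $\frac\mu2\|\delta x_{t+1}\|^2$ to (2) when forming $Q_t$, uses this $Q_t$ throughout (3), and adds $\nu I$ to the first block of $H$. The added terms are of second order, so (4) and Lemma 1 hold with $p=1$. For fixed weights, statements (a) and (c) therefore hold for either regularized variant, with the same proof.

The weights may also vary, provided the triples $(z^{(i)},\mu_i,\nu_i)$ stay in a compact set on which $H$ is defined and positive definite. Both passes are continuous in the triple. Step 2 of Appendix B then applies along subsequences on which the weights also converge. This suffices, since every subsequence has a further subsequence of that kind.

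## III. Counterexamples

This section is not used in the proof of Theorem 1. It shows that the differences between Theorem 1 and the wording of [1] are necessary.

First, convergence of the whole sequence is false in general for the iLQR variant.

**Proposition 1.** *There is a $C^\infty$ problem on which the iLQR variant has $H=I$ everywhere and, for a nonempty open set of initializations, produces bounded iterates that do not converge. This holds for all $\kappa,\rho\in(0,1)$.*

*Proof:* See Appendix C. The construction adapts the spiral, or "Mexican hat", examples for descent methods; see [16].

Second, [1] asks only for twice differentiable data and for positive definiteness during the run. Neither condition suffices in its weakest reading.

**Proposition 2.** *Let $\rho=1/2$ and $0<\kappa\le1/8$. In each of the following situations, both variants can converge to a nonstationary point:*

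*(i) Assumption 1 holds, the iterates are bounded, and every iterate is regular.*

*(ii) Assumption 2 holds, and the data are twice differentiable but not $C^2$.*

*Proof:* See Appendix D. Related failures of Newton's method are given in [17, 18].

## IV. Conclusions and Future Work

Under Assumptions 1 and 2, the convergence of PDDP follows from one Taylor expansion in feedback coordinates. Its linear term makes every cluster point stationary. For the full variant, its quadratic term isolates the cluster point and forces the whole sequence to converge. The iLQR variant loses this second-order information, and its iterates can fail to converge. A natural next step is to extend these coordinates to bound constraints, such as those on the switching times in [1].

## Appendix

### A. Proof of Lemma 1

The map $\Phi_{\bar z}$ is a finite composition of $C^2$ maps, and $v=0$ reproduces the nominal trajectory. In particular, $\delta y_t$ and $\delta u_t$ are $O(\|v\|)$. The inverse map is explicit and also $C^2$: given $z$, simulate (1) and read off $v_0=\delta\theta$ and $v_t=\delta u_t-G_t\delta y_t$.

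Since $Q_t^{uy}+Q_t^{uu}G_t=0$, substituting (5) into $Q_t$ leaves no cross term between $\delta y_t$ and $v_t$:

$$
Q_t(\delta y_t,\,G_t\delta y_t+v_t)=V_t(\delta y_t)+(Q_t^u)^\top v_t+\tfrac12v_t^\top Q_t^{uu}v_t .
$$

Insert this into (4) and sum over $t$. The terms $V_2,\dots,V_T$ cancel, leaving

$$
\sum_{t=1}^T\delta\mathcal L_t+V_{T+1}(\delta y_{T+1})=V_1(\delta y_1)+\sum_{t=1}^T\Big[(Q_t^u)^\top v_t+\tfrac12v_t^\top Q_t^{uu}v_t\Big]+o(\|v\|^p).
$$

The left side is $\mathcal J(\Phi_{\bar z}(v))-\mathcal J(\bar z)+o(\|v\|^2)$. Because $\delta y_1=(0,v_0)$, the right side is $g^\top v+\frac12v^\top Hv+o(\|v\|^p)$. ∎

### B. Proof of Theorem 1

*Step 1: the costs converge.* At a regular point with $g\ne0$, one has $D>0$, and (7) gives

$$
\mathcal J(\Phi_{\bar z}(\epsilon d))-\mathcal J(\bar z)=-\epsilon D+o(\epsilon).
$$

Since $\kappa<1$, the test (6) holds strictly for all small $\epsilon>0$. If $g=0$, it holds at $\epsilon=1$. So every line search terminates. The costs are nonincreasing and bounded below on $Z$. Their limit $\mathcal J^*$ is the cost of every cluster point.

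*Step 2: cluster points are stationary.* Let $z^{(i)}\to z^*\in Z$ along a subsequence, and suppose $g(z^*)\neq0$. Fix $j$ such that (6) holds strictly at $z^*$ with $\epsilon=\rho^j$. By continuity, all late terms of the subsequence pass the test with $\epsilon=\rho^j$ and satisfy $D(z^{(i)})\ge D(z^*)/2$. For these terms $\epsilon_i\ge\rho^j$. The cost thus falls by at least $\kappa\rho^jD(z^*)/2$ infinitely often, which contradicts Step 1.

Hence $g(z^*)=0$. By Lemma 1, $g(z^*)=\Phi_{z^*}'(0)^\top\nabla\mathcal J(z^*)$ with $\Phi'_{z^*}(0)$ invertible, so $\nabla\mathcal J(z^*)=0$. As $Z$ is compact, (a) follows. Moreover, $d(z^*)=0$ and $\epsilon_i\le1$, so along the same subsequence

$$
z^{(i+1)}=\Phi_{z^{(i)}}\big(\epsilon_i\,d(z^{(i)})\big)\to\Phi_{z^*}(0)=z^*. \tag{8}
$$

*Step 3: the whole sequence converges.* In case (b), take any cluster point $z^*$. There (7) reads

$$
\mathcal J(\Phi_{z^*}(v))=\mathcal J^*+\tfrac12v^\top Hv+o(\|v\|^2),\qquad H\succ0.
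$$

Since $\Phi_{z^*}$ is a diffeomorphism, $z^*$ is a strict local minimizer. All cluster points have cost $\mathcal J^*$, so some closed ball $B$ centered at $z^*$ contains no other cluster point. In case (c), such a ball exists around the given cluster point $z^*$, because all cluster points are stationary.

The iterates lying in $B$ form a subsequence whose only cluster point is $z^*$, so they converge to $z^*$. By (8), so do their successors. Thus every sufficiently late iterate in $B$ has its successor in $B$. The sequence therefore eventually stays in $B$, and it converges to $z^*$. ∎

### C. Proof of Proposition 1

Take $T=1$ and scalar $x,u,\theta$. For a smooth function $h$ of $z=(\theta,u)$, put

$$
\mathcal L=\tfrac12\|z\|^2,\qquad F=h(z)-\tfrac12\|z\|^2,\qquad \phi(x;\theta)=x .
$$

Then $\mathcal J=h$, and the iLQR variant has $G_1=0$, $g=\nabla h$, and $H=I$. Its update is $z\mapsto z-\epsilon\nabla h(z)$.

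Use polar coordinates $(r,\alpha)$. Let $h=0$ for $r\le1$, and for $r>1$ let

$$
h=\exp\big(-w+2\sin(w-\alpha)\big),\qquad w=\frac1{r-1}.
$$

On $1<r\le2$, each derivative of $h$ is bounded by a polynomial in $w$ times $e^{-w}$, so $h$ is $C^\infty$. In particular, $\|\nabla h\|\le Cw^2e^{-w}$ there. No point with $r>1$ is stationary, because $(\partial_w+\partial_\alpha)\log h=-1$.

Choose $W\ge1$ such that $Cw^2e^{-w}\le 1/(2w)$ for all $w\ge W$. Start in the nonempty open set

$$
S=\{r>1,\ h<e^{-W-2}\}.
$$

Since $h\ge e^{-w-2}$, points of $S$ have $w>W$, and hence $r<2$. A step from $S$ has length at most $(r-1)/2$ and does not increase $h$, so it ends in $S$. The iterates are therefore bounded, and Assumption 2 holds.

Suppose they converge. By Theorem 1(a), the limit lies on $r=1$. Hence $w_i\to\infty$, and the angles $\alpha_i$ can be chosen to converge. The bound on the step length gives $w_{i+1}\le2w_i$, so

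$$
|w_{i+1}-w_i|=w_iw_{i+1}|r_{i+1}-r_i|\le2Cw_i^4e^{-w_i}\to0 .
$$

Thus $\beta_i=w_i-\alpha_i$ tends to infinity with increments tending to zero.

For large integers $N$, let $a_N\le b_N$ be the first indices with $\beta_i\ge2\pi N$ and $\beta_i\ge2\pi N+\pi/2$, respectively. Both overshoots tend to zero. Since $\log h=-\beta+2\sin\beta-\alpha$,

$$
\log h(z^{(b_N)})-\log h(z^{(a_N)})\to2-\frac\pi2>0 .
$$

This contradicts the monotonicity of the cost. ∎

### D. Proof of Proposition 2

Take $T=1$, scalar variables, $F=\phi=0$, and $\mathcal L=\frac12\theta^2+h(u)$. The two variants coincide, with $G_1=0$, $H=\operatorname{diag}(1,h''(u))$, and $d=-(\theta,\,h'(u)/h''(u))$.

*(i)* Let $a=3^{-1/4}$ and $\omega=\pi/\log2$. Put $h(0)=0$ and

$$
h(u)=\frac{u^4}4-\frac{3u^4-u^8}{2\omega^2}\,\sin^2\!\Big(\omega\log\frac{|u|}a\Big)\qquad(u\neq0).
$$

Near zero, $h'=O(|u|^3)$ and $h''=O(u^2)$, so $h$ is $C^2$. Since $\omega^2>12$, one has $h(u)\ge u^4/8$ everywhere. At the points $u=a(-\frac12)^i$ the sine vanishes, and

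$$
h=u^4/4,\qquad h'=u^3,\qquad h''=u^6>0 .
$$

Consider such a point with $0<\theta\le\frac12$. There $D=1+\theta^2$, and the trial point is $((1-\epsilon)\theta,(1-c)u)$ with $c=\epsilon/u^4$. Backtracking starts from $c=3\cdot16^i$ and halves $c$ at each trial.

- If $c\ge3$, then $h$ rises by at least $u^4\big((c-1)^4/8-1/4\big)>cu^4/4$. The term $\theta^2/2$ falls by at most $\epsilon\theta^2\le cu^4/4$. The trial is rejected.
- If $c=3/2$, the new control is $-u/2$. The cost falls by $\epsilon\big(5/32+(1-\epsilon/2)\theta^2\big)\ge\epsilon D/8$. The trial is accepted.

Starting from $(\theta,u)=(\frac12,a)$, it follows that $u^{(i)}=a(-\frac12)^i$ and $\epsilon_i=16^{-i}/2$. The iterates are bounded and regular. They converge to $(\theta^*,0)$ with $\theta^*=\frac12\prod_i(1-\epsilon_i)>0$, which is not stationary.

*(ii)* Let $h$ be an antiderivative of

$$
h'(u)=1+u-\frac{2u^2+u^3}{4\pi}\sin\frac{2\pi}{u^2},\qquad h'(0)=1 .
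$$

Then $h$ is twice differentiable, $h''(0)=1$, and $h'\ge1$ on $[0,1]$. At $u=2^{-i}$, one has $h'=1+u$ and $h''=2(1+u)/u$. With $\theta=0$, the unit step halves $u$ and lowers the cost by at least $u/2$. It is accepted, because $D=(1+u)u/2\le u$.

Starting from $(0,1)$, the iterates are therefore $(0,2^{-i})$. Together with their limit $(0,0)$, they form a compact set of regular points. The limit is not stationary, since $h'(0)=1$. ∎
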